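# The Growth Factor of Recursive Gluing in Manifold Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain decomposition methods for manifold learning embed overlapping subdomains separately and join the embeddings in pairs by least squares affine maps. We ask how much the recursive form of this process magnifies errors, to first order. We answer the question for a $d$-dimensional grid of $K$ subdomains, $d\ge2$, glued in the order of recursive bisection, with a Poisson sample that resolves the overlaps. Let the overlap be a fixed fraction of a subdomain. If the grid satisfies a nonvanishing curvature condition in the true coordinates, the growth factor is $K^{(1/(6d)+o(1))\log_2K}$ for all sufficiently dense samples. If the grid is straight and planar and there are about $N$ points, there is a threshold at $K=N^{2/3}$. For $K=N^\beta$ the growth is within a logarithm of the best possible when $\beta<2/3$, and it is $\exp(\Theta(\log^2N))$ when $2/3<\beta<1$. Two simple changes to the gluing restore polynomial growth.

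## 1 Introduction

Consider points sampled from a parameterized manifold of dimension $d$, with unknown parameters $\tau_i\in\mathcal R^d$. Zhang and Zha [6] proposed to divide the sample into overlapping subdomains, embed each by a method such as LTSA [7], and glue the results. Two embeddings are glued by solving an *interface problem*, a least squares affine fit on their common points. In *recursive gluing* the subdomains are joined in pairs, then the pairs are joined, and so on. On exact data this recovers the parameters up to an affine map as soon as each interface contains $d+1$ affinely independent points. The error analysis in [6] treats two subdomains.

The question of this paper is whether recursive gluing is stable when the number $K$ of subdomains is large. Each subdomain takes part in only $\log_2K$ gluings, so one may expect errors to grow by at most a power of $K$. This expectation fails on very regular partitions, for the following reason. An error in one gluing leaves a *fold* in the embedding. The next interface crosses that fold, and it is long and thin. If the interface is slightly curved, or its points are randomly placed, least squares explains part of the fold by a large slope *across* the interface. The result is a new and much sharper fold. We compute the amplification at each level and prove that the product of these amplifications gives the growth factor, to leading order in the exponent.

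The closest earlier results concern patches added one at a time. Following Bishop and Yu [2], Zheng, Chang and Allen [8] prove an upper bound for successive least squares matching that contains one factor for each patch. Arias-Castro and Vishwanath [1] obtain a similarly exponential upper bound for sequential lateration. Zheng and Tang [9] analyze alignment along chains of pairwise overlaps. For the global alignment matrix, the null space is studied in [3] and the spectral gap in [4]. We know of no previous lower bound showing superpolynomial growth for recursive gluing, and no matching upper bound. The term *growth factor* is borrowed from Wilkinson's analysis of Gaussian elimination [5].

In section 2 we set up the model and state the basic theorem. Section 3 analyzes a single interface. In section 4 we prove the theorem and show that the instability also occurs for finite perturbations. Section 5 proves nearly optimal stability for straight grids with enough sample points. Section 6 gives two remedies.

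NOTATION. Constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, are positive and depend only on $d$ and the map $\psi$ below. We write $z_+=\max(z,0)$ and $\log_2^+\rho=(\log_2\rho)_+$. The vector of all 1's is $e$. As in [6], the distance between two subspaces is the spectral norm of the difference of their orthogonal projections.

## 2 A Basic Theorem

**The subdomains.** Let $d\ge2$, $k\ge1$ and $h=2^{-k}$. Divide $[0,1]^d$ into $K=h^{-d}$ cells of side $h$. Let $0<w\le h/8$, and write $B^+$ for a box $B$ enlarged by $w$ on every side. The subdomains are the enlarged cells $Q^+$. The sample $X$ is a Poisson process of intensity $N$ on $\Omega=[-w,1+w]^d$. Throughout, $w$ is small and

$$L=\log_2(1/w),\qquad Nw^d\ge L^5. \tag{2.1}$$

Thus the overlaps are wider than the sample spacing.

The true parameter of $x\in X$ is $\tau=\psi(x)$, where $\psi$ is a fixed $C^3$ diffeomorphism of $[-1,2]^d$ onto its image. Put $\Gamma^i_{jl}=(D\psi^{-1}\partial_j\partial_l\psi)_i$. We consider two cases.

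- The grid is *straight* if $\psi$ is the identity. We then set $\kappa=0$.
- The grid is *bent* if $\Gamma^{j+1}_{jj}$ vanishes nowhere, for every $j$ (indices modulo $d$). We then set $\kappa=1$.

For $d=2$, bent means that both families of grid lines have nonzero curvature. An example in any dimension is $\psi_i(x)=x_i+\lambda x_{i-1}^2$, for any fixed $0<\lambda\le1/20$.

**The recursion.** The blocks of level 0 are the cells. Step $t=0,\dots,dk-1$ joins the blocks of level $t$ in pairs, in the direction $i_t=1+(t\bmod d)$, to form those of level $t+1$. This is recursive bisection read from the leaves upward. The sides of a block of level $t$ are within a factor 2 of $\ell_t=2^{t/d}h$.

Let $B'$ and $B''$ be a pair, with $B'$ nearer the origin, and let $S=B'^+\cap B''^+$. We use Algorithm II of [6]. It keeps the embedding of $B'^+$ and replaces that of $B''^+$ by the affine image which best fits it on $X\cap S$. On $S$ it averages the two with fixed weights $\alpha$ and $1-\alpha$.

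**The growth factor.** Let $\mathcal A=\mathrm{span}\{1,\psi_1,\dots,\psi_d\}$, and let $P_Sf\in\mathcal A$ be the least squares fit to $f$ on $X\cap S$. By affine invariance we may take the input embeddings to be $\psi+\varepsilon u_Q$. The residual of each fit is $O(\varepsilon)$, and the normal equations make it orthogonal to $\mathcal A$ up to $O(\varepsilon^2)$. To first order, therefore, each coordinate of the error obeys the same scalar rule:

$$a_{B''}=P_S(u_{B'}-u_{B''}),\qquad u_{B'\cup B''}=\begin{cases}u_{B'}&\text{on }B'^+\setminus S,\\ \alpha u_{B'}+(1-\alpha)(u_{B''}+a_{B''})&\text{on }S,\\ u_{B''}+a_{B''}&\text{on }B''^+\setminus S.\end{cases} \tag{2.2}$$

We set $a_{B'}=0$. Algorithm I of [6] has the same linearization, up to a common affine map. Indeed, its residual is $O(\varepsilon)$ and is orthogonal to the dominant left singular subspace of the interface matrix, which is within $O(\varepsilon)$ of $\mathcal A$.

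Let $u$ be the final output of (2.2). The *growth factor* is

$$g=\sup\Big\{\min_{a\in\mathcal A}\max_X|u-a|\ :\ |u_Q|\le1\text{ for all cells }Q\Big\}.$$

For each level define

$$M_t=N\ell_t^{d-1}w,\qquad \sigma_t=\max(w,\kappa\ell_t^2),\qquad \omega_t=\kappa\ell_t^2+\frac{w}{\sqrt{M_t}},\qquad \rho_t=\frac{\ell_t\,\omega_t}{\sigma_t^2}.$$

Up to constants, $M_t$ is the number of points in an interface and $\sigma_t$ is its thickness in the true coordinates. The quantity $\omega_t$ measures its departure from a flat, evenly sampled slab. Note that $\rho_t\asymp\rho_{t-1}$ and $\rho_t\le2/w$.

**Theorem 2.1** *Let the grid be straight or bent, and assume (2.1). With probability $1-O(1/L)$, all the interface problems are nonsingular and*

$$\log_2g=\Lambda+O(L\log L),\qquad\text{where}\quad\Lambda=\sum_{t=0}^{dk-1}\log_2^+\rho_t.$$

**Corollary 2.2** *Let $w/h$ be fixed and $K\to\infty$, and assume (2.1). The following hold with probability tending to 1.*

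*(a) If the grid is bent, and $N\ge w^{-7/3}$ when $d=2$, then*
$$g=K^{(1/(6d)+o(1))\log_2K}.$$

*(b) If the grid is straight, $d=2$, and $K=N^\beta$ with fixed $2/3<\beta<1$, then*
$$\log_2g=\big(\tfrac18(3\beta-2)^2+o(1)\big)\log_2^2N.$$

*Proof.* There are $d$ steps for each doubling of $\ell_t$.

In (a), the part of $\rho_t$ that depends on $N$ is at most $\max(1,\ell_t^3/\sigma_t^2)$, so it changes $\Lambda$ by $O(L)$. For $\ell_t=w^s$ we have $\log_2^+(\ell_t^3/\sigma_t^2)=L\min(s,2-3s)_+$. The graph of $\min(s,2-3s)_+$ is a triangle of area $1/6$. Hence $\Lambda=dL^2/6+O(L)$, and $L=d^{-1}\log_2K+O(1)$.

In (b), $\rho_t=(\ell_t/(Nw^3))^{1/2}$ and $h\le Nw^3\le1$. Hence $\Lambda=\frac12\log_2^2(Nw^3)+O(L)$, where $w\asymp N^{-\beta/2}$. ∎

In (a) the sample can be arbitrarily large, so more data do not help. We show in section 5 that the exponent $2/3$ in (b) is sharp.

## 3 The Interface Problem

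Let $F$ be a face of a block $A$ of level $t$, with normal direction $i$ and center $x_0$, and let $S=F^+$. We drop the subscript $t$ when it is clear. Write $x-x_0=(y,z)$, where $z$ is the normal coordinate, so that $|z|\le w$ on $S$. Put $\delta_t=\sqrt{L/M_t}\le L^{-2}$ and

$$\langle f_1,f_2\rangle=\frac1{N|S|}\sum_{X\cap S}f_1f_2,\qquad\langle f_1,f_2\rangle_0=\frac1{|S|}\int_Sf_1f_2,\qquad\|f\|_S=\langle f,f\rangle^{1/2}.$$

Unrolling (2.2) gives

$$u_A=\sum_{Q\subseteq A}\chi_Q^Au_Q+\sum_{B\subsetneq A}\chi_B^Aa_B. \tag{3.1}$$

Here $Q$ runs over cells and $B$ over blocks, and $\chi_B^A$ is the product of the averaging weights on the way from $B$ up to $A$. It is nonnegative and supported in $B^+$. For each level the functions $\chi_B^A$ sum to 1 on $A^+$. Since $2w<h$, the restriction of $\chi_B^A$ to $S$ does not depend on $z$, and it vanishes unless $B$ touches $F$.

We use Bernstein's inequality for Poisson sums. Suppose $|f|\le1$ and $f$ is supported on a set of volume $V$ with $NV\ge L$. Then, for each fixed $p$,

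$$\Big|\sum_Xf-N\int f\Big|\le C_p\sqrt{LNV}$$

with probability at least $1-w^p$. We apply this to $w^{-O(1)}$ functions chosen in advance:

- the indicators of $\Omega$ and of the lattice cubes of side $w$ in $\Omega$;
- for each face, the boundedly many explicit functions in Lemmas 3.1 and 4.1;
- for each $A$, $F$ and $B$ touching $F$, the products of $1_S\chi_B^A$ with the monomials of degree at most 2 in $(y-y_B)/\ell_s$ and $z/w$. Here $s$ is the level of $B$ and $y_B$ is its center.

All these estimates hold together with probability $1-O(w)$, and we assume them from now on. In particular each lattice cube contains $\asymp Nw^d$ points.

At most $CM_t/M_s$ blocks of level $s$ touch $F$. Hence, if the $p_B$ are combinations of the above monomials with bounded coefficients, which may depend on the sample, then

$$f=\sum_{B\text{ of level }s}\chi_B^Ap_B\quad\Longrightarrow\quad|\langle f,1\rangle-\langle f,1\rangle_0|\le C\delta_s. \tag{3.2}$$

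A basis of $\mathcal A$ consists of 1 and the components of $\xi=D\psi(x_0)^{-1}(\psi(x)-\psi(x_0))$. Within distance $C\ell$ of $F$ we have $\xi=x-x_0+O(\kappa\ell^2)$. On $S$,

$$\xi_i=z+q(y)+O\big(\kappa(\ell w+\ell^3)\big),\qquad q(y)=\frac12\sum_{j,l\ne i}\Gamma^i_{jl}(x_0)y_jy_l. \tag{3.3}$$

Let $P'$ be the least squares projection on the span of 1 and the $\xi_j$ with $j\ne i$, and put $\zeta=\xi_i-P'\xi_i$. The usual partial regression formula is

$$P_Sf=P'f+\frac{\langle\zeta,f\rangle}{\|\zeta\|_S^2}\,\zeta. \tag{3.4}$$

**Lemma 3.1** *The Gram matrix of $1$, $\xi_j/\ell$ $(j\ne i)$ and $\xi_i/\sigma$, for $\langle\cdot,\cdot\rangle$, has its eigenvalues in $[c,C]$. In particular $\|\zeta\|_S\asymp\sigma$. The coefficients of $P'\xi_i$ in this basis are $O(\kappa\ell^2+w\delta)$. Within distance $C\ell$ of $F$,*

$$|P'f|\le C\|f\|_S,\qquad\zeta=z+O(\kappa\ell^2+w\delta).$$

*Proof.* The basis functions are bounded on $S$, so the Gram matrices for the two inner products differ by $O(\delta)$. We may therefore use $\langle\cdot,\cdot\rangle_0$.

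Up to $O(\kappa\ell)$, the basis is $1$, $y_j/\ell$, $(z+q)/\sigma$. The function $z+q$ is orthogonal to every $y_j$ and has mean $O(\sigma)$. Its variance is $\asymp\sigma^2$, because in the bent case the coefficient of $y_{i-1}^2$ in $q$ is bounded away from zero. This proves the eigenvalue bounds if $\kappa=0$, or if $\ell$ is below a small constant $\ell_*$.

If $\kappa=1$ and $\ell>\ell_*$, then $\sigma\asymp\ell\asymp1$. The lower bound follows by restricting the integrals to a part of $S$ with tangential sides $\asymp\ell_*$, to which the same argument applies.

Finally, $\xi_i-z=O(\kappa\ell^2)$. The inner products of $z$ with 1 and with $\xi_j/\ell$ are $O(w\delta+\kappa w\ell)$, and $w\le\ell$. This bounds the coefficients of $P'\xi_i$, and the remaining statements follow. ∎

For the face of a cell, the lemma gives

$$\|a\|_S\ge cw\max_\Omega|a|\qquad(a\in\mathcal A). \tag{3.5}$$

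Averaging the squares, the same holds for any slab $S$ that is a union of enlarged cell faces. In particular all interface problems are nonsingular.

**Lemma 3.2** *Let $s<t$ and $f=\sum_B\chi_B^Aa_B$, summed over the blocks of level $s$ in $A$. Suppose $a_B\in\mathcal A$ and $|a_B|\le\theta\ell_s$ on $B^+$. Then*

$$|\langle\zeta,f\rangle|\le C\theta\sigma_t^2\big(1+\sqrt L\,\rho_s+\rho_t\big).$$

*Proof.* The gradient of $a_B$ is $O(\theta)$ and its Hessian is $O(\kappa\theta)$. So on $S\cap B^+$ we have $a_B=p_B(y)+O(\theta\sigma_t)$, where $p_B$ is affine in $y$ and is $O(\theta\ell_s)$ there. The function $z\sum_B\chi_B^Ap_B$ is odd in $z$ and has integral zero. By (3.2),

$$|\langle z,f\rangle|\le C\theta(\ell_sw\delta_s+\sigma_t^2).$$

By Lemma 3.1, $|\langle\zeta-z,f\rangle|\le C\theta\ell_s(\kappa\ell_t^2+w\delta_t)$. It remains to note that $\delta_t\le\delta_s$, that $\ell_sw\delta_s\le\sqrt L\rho_s\sigma_t^2$, and that $\kappa\ell_s\ell_t^2\le\rho_t\sigma_t^2$. ∎

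## 4 Error Analysis

We now prove Theorem 2.1.

**The upper bound.** Let $|u_Q|\le1$, and let $\theta_t$ be the maximum of $|a_B|/\ell_t$ on $B^+$ over the blocks of level $t$. Insert (3.1) into (2.2) and use (3.4). The first sum in (3.1) is bounded by 1, so it contributes at most $C/w$ to $\theta_t$. Lemmas 3.1 and 3.2 control the second sum, and give

$$\theta_t\le\frac Cw+C\sum_{s<t}\theta_s\big(1+\sqrt L\rho_s+\rho_t\big).$$

Put $\Pi_t=\prod_{s<t}(1+\sqrt L\rho_s)$. Since $\rho_t\le C\rho_{t-1}$, the bracket is at most $C\Pi_t/\Pi_s$. Induction gives $\theta_t\le C^{t+1}\Pi_t/w$. By (3.1), $|u|\le1+\sum_t\theta_t\ell_t$. There are $dk\le dL$ steps, so $\log_2g\le\Lambda+O(L\log L)$.

**The lower bound.** Consider the steps with

$$L^{10}w\le\ell_t\le L^{-10},\qquad\rho_t\ge L^{10}. \tag{4.1}$$

Only $O(\log L)$ steps violate the first condition, and each contributes $O(L)$ to $\Lambda$. Each step violating the second contributes $O(\log L)$. So the steps outside (4.1) contribute $O(L\log L)$ in all. If no step satisfies (4.1), it suffices to know that $g\ge c$. This follows by giving every cell the input $c|\psi|^2$, which (2.2) returns unchanged.

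Otherwise let $t_0$ and $t_1$ be the first and last steps satisfying (4.1). Both terms of $\rho_t$ increase while $\kappa\ell_t^2\le w$ and decrease afterwards, with one exception. For $d\ge3$ the sampling term need not do so, but it is at most 1 by (2.1). Hence $\rho_t\ge L^{10}-1$ for $t_0\le t\le t_1$. On this range we also have $M_t\ge L^{15}$ and $\delta_t\le L^{-7}$.

Let $U_t$ be the block of level $t$ at the origin, $B_t$ its partner, and $S_t$ their interface. Write $z_t$ for the normal coordinate of $S_t$. The previous cut bisects the face between $U_t$ and $B_t$. So $z_{t-1}$ is the tangential coordinate $y_j$ of $S_t$, with $j=i_{t-1}$. The next lemma says that a fold along the previous cut is correlated with $\zeta$.

**Lemma 4.1** *With probability $1-O(1/L)$, on every $S_t$ with $t_0<t\le t_1$,*

$$|\langle\zeta,(y_j)_+\rangle|\ge L^{-2}\ell\omega.$$

*Proof.* Let $\varphi=|y_j|-\langle|y_j|,1\rangle_0$. Since $\zeta$ is orthogonal to 1 and $\xi_j$, and $y_j-\xi_j=O(\kappa\ell^2)$,

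$$\langle\zeta,(y_j)_+\rangle=\tfrac12\langle\zeta,\varphi\rangle+O(\sigma^2).$$

Here $\sigma^2=\ell\omega/\rho=O(L^{-10}\ell\omega)$.

The function $\varphi$ is orthogonal to 1 and to every $y_l$ for $\langle\cdot,\cdot\rangle_0$. Its empirical inner products with 1 and $\xi_l/\ell$, $l\neq i$, are therefore $O(\ell(\delta+\ell))$. By Lemma 3.1,

$$\langle P'\xi_i,\varphi\rangle=O\big(\sqrt L\,\omega\ell(\delta+\ell)\big)=O(L^{-6}\ell\omega).$$

The remainder in (3.3) is $O(L^{-10}\omega)$, and $\langle q,\varphi\rangle=\langle q,\varphi\rangle_0+O(\kappa\ell^3\delta)$. Consequently

$$\langle\zeta,(y_j)_+\rangle=\tfrac12(\nu+Z)+O(L^{-6}\ell\omega),\qquad\nu=\langle q,\varphi\rangle_0,\quad Z=\langle z,\varphi\rangle. \tag{4.2}$$

Only the term $y_j^2$ of $q$ contributes to $\nu$. If $y_j$ ranges over $[-R,R]$, then $\nu=\Gamma^i_{jj}R^3/24$. As $i=j+1$, we get $|\nu|\asymp\kappa\ell^3$.

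To estimate the distribution of $Z$, condition only on the number of points in $S$, which is $\asymp M$ with probability $1-O(w)$. Then $Z$ is a sum of $\asymp M$ independent, identically distributed centered variables, whose standard deviation is comparable to their maximum. The standard deviation of $Z$ is $\varsigma\asymp\ell w/\sqrt M$. By the Berry–Esseen theorem, its distribution function is within $O(M^{-1/2})$ of the normal one.

For a standard normal $G$ and $0<\eta\le1/4$,

$$\Pr\{|\nu+\varsigma G|\le\eta(|\nu|+\varsigma)\}\le C\eta.$$

If $|\nu|\le\varsigma$, this follows because the normal density is bounded. Otherwise $\varsigma G$ must fall in an interval of length at most $4\eta|\nu|$, at distance at least $|\nu|/2$ from zero, and the bound follows from the decay of the density.

Since $|\nu|+\varsigma\asymp\ell\omega$, we have $|\nu+Z|\ge3L^{-2}\ell\omega$ except with probability $O(L^{-2})$. Use (4.2) and sum over the $O(L)$ steps. ∎

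We now choose the input. Let $a_{t_0}$ be the function $\xi_i$ of the interface $S_{t_0}$, and let

$$\phi=\chi_{B_{t_0}}^{U_{t_0+1}}a_{t_0}.$$

Then $|\phi|\le C\ell_{t_0}\le1$. Give the input $\phi$ to every cell in $U_{t_0+1}$, and zero to every other cell. The inputs in $U_{t_0+1}$ agree on their overlaps, so they are glued without change. Each later partner $B_t$ has error zero. Thus the error on $U_t^+$, for $t>t_0$, is

$$v_t=\sum_{s=t_0}^{t-1}\chi_{B_s}^{U_t}a_s,\qquad a_t=P_{S_t}v_t.$$

Let $b_{t_0}=1$, and for $t>t_0$ let $b_t$ be the coefficient of $\zeta$ in the expansion (3.4) of $a_t$. We claim that

$$|a_t-b_tz_t|\le L^{-4}|b_t|\ell_t\quad\text{on }U_{t+1}^+\qquad(t_0\le t\le t_1), \tag{4.3}$$

$$|b_t|\ge L^{-3}\rho_t|b_{t-1}|\ge L^6|b_{t-1}|\qquad(t_0<t\le t_1). \tag{4.4}$$

For $t=t_0$, (4.3) follows from $\xi_i=z+O(\ell^2)$. Suppose both claims hold before step $t$, and put $b=b_{t-1}$ and $\chi=\chi_{B_{t-1}}^{U_t}$. Only the blocks $B_s$ with $s\ge t-d$ touch the face at $S_t$. On $S_t$, therefore,

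$$v_t=b\chi\xi_j+\chi(a_{t-1}-b\xi_j)+\sum_{s=\max(t_0,t-d)}^{t-2}\chi_{B_s}^{U_t}a_s.$$

The first term is $b(y_j)_++O(|b|\sigma)$. By the induction hypothesis, each of the others satisfies the assumptions of Lemma 3.2 with $\theta=CL^{-4}|b|$. For these terms $\rho_s\asymp\rho_t$. Hence

$$\langle\zeta,v_t\rangle=b\langle\zeta,(y_j)_+\rangle+O\big(|b|\sigma^2(1+L^{-7/2}\rho_t)\big).$$

By Lemma 4.1 the main term is at least $L^{-2}|b|\sigma^2\rho_t$ in absolute value, so it dominates. Dividing by $\|\zeta\|_S^2\asymp\sigma^2$ proves (4.4).

Next, Lemma 3.1 gives $P'v_t=O(|b|\ell_t)=O(L^{-6}|b_t|\ell_t)$ and $\zeta=z_t+O(L^{-10}\ell_t)$ on $U_{t+1}^+$. This proves (4.3) and completes the induction.

Now write $b,\ell,z$ for the quantities of step $t_1$. Let $D$ be the box concentric with $U_{t_1+1}$ and of half its size. Later steps do not alter the values near $D$, so there

$$u=bz_++O(L^{-4}|b|\ell).$$

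Take any $a=c_0+\beta\cdot\psi\in\mathcal A$. At some point of $D$,

$$|bz_+-a|\ge c(|b|+|\beta|)\ell.$$

If $|\beta|\ge C|b|$, this follows from the oscillation of $a$ on $D$. Otherwise take a second difference across the fold, with step $\asymp\ell$. It is $\asymp|b|\ell$ for $bz_+$ and $O(|b|\ell^2)$ for $a$.

The function $bz_+-a$ has Lipschitz constant $O(|b|+|\beta|)$, and $w\le L^{-10}\ell$. We conclude that

$$|u-a|\ge c|b|\ell\quad\text{at all sample points of some lattice cube of side }w. \tag{4.5}$$

By (4.4), $\log_2(|b|\ell)\ge\Lambda-O(L\log L)$. This completes the proof of Theorem 2.1. ∎

The lower bound is local. It remains true if the coefficients $\Gamma^{j+1}_{jj}$ are all nonzero at just one point of $(0,1)^d$. One runs the argument in a fixed dyadic cube near that point. The later steps add only an element of $\mathcal A$ in the interior of that cube.

The instability is also present without linearization. Let $T^*$ be the matrix of true parameters, and $T$ the computed embedding.

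**Theorem 4.2** *In the setting of Theorem 2.1, suppose $\Lambda/(L\log L)\to\infty$, as in both cases of Corollary 2.2. With probability tending to 1 there are subdomain embeddings, within $2^{-(1-o(1))\Lambda}$ of the true parameters at every point, for which recursive gluing by Algorithm II gives*

$$\mathrm{dist}\big(\mathrm{span}[e,T^T],\ \mathrm{span}[e,T^{*T}]\big)=1-o(1).$$

*Proof.* Use the inputs $u_Q$ and output $u$ just constructed. Write $u=c_0+\beta\cdot\psi+r$, with $r$ orthogonal to $\mathcal A$ on $X$. By (4.5), the root mean square $\bar r$ of $r$ is at least $cw^{d/2}|b|\ell\ge2^{(1-o(1))\Lambda}$. Put $\varepsilon=1/(w\bar r)$.

Take the embeddings $\psi+u_Qn$, where $n\in\mathcal R^d$ and $|n|\le\varepsilon$. Inside $U_{t_0+1}$ they agree on overlaps. The interface problems there are nonsingular, by (3.5) and $\varepsilon=o(w)$, so these embeddings are glued without change. Each later $B_t$ carries exact coordinates, and Algorithm II is linear in the embedding it keeps. Hence the output is exactly $T=\psi+un$.

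If $|\beta|\ge1/\varepsilon$, choose $n=-\beta/|\beta|^2$. Then $\beta\cdot T=-c_0-r$, so the distance is 1.

Otherwise choose $n=(\varepsilon,0,\dots,0)$. Up to a constant, the first coordinate of $T$ is the sum of a bounded element of $\mathcal A$ and $\varepsilon r$. The latter has root mean square $1/w$, so the distance is $1-o(1)$. ∎

Random errors are amplified as well, to first order. The linear map from the inputs to $r$ has spectral norm at least $c\bar r$, and hence Frobenius norm at least $c\bar r$. Independent centered input errors of variance 1 thus produce an expected mean square error of at least $c\bar r^2/N$. When $N\le w^{-O(1)}$, this is $2^{(2-o(1))\Lambda}$.

## 5 Straight Partitions

Call a linear gluing rule *exact* if it returns $\phi$ modulo $\mathcal A$ whenever $u_Q-\phi\in\mathcal A$ on every subdomain. This is the linearized requirement that noise-free data be recovered, and (2.2) satisfies it.

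**Theorem 5.1** *Let the grid be straight and assume (2.1). With probability $1-O(w)$, every exact rule has growth factor at least $c/(hw)$. If $d\ge3$, or if $d=2$ and $Nw^3\ge L^5$, then with the same probability recursive gluing satisfies*

$$g\le\frac{C\log K}{hw}.$$

In the plane, with $w/h$ fixed, the theorem covers $K=N^\beta$ for every $\beta<2/3$. Together with Corollary 2.2(b), it places the critical overlap width at $N^{-1/3}$. This is far above the sample spacing $N^{-1/2}$.

For the upper bound we compare the algorithm with an idealized gluing, which has thin interfaces and no sampling error. Let $V$ be affine on each cell of a block $A$, and let $F$ be a face of $A$. Let $J_FV$ be the affine function with the following two properties. Its restriction to $F$ is the $L^2(F)$ projection of $V$ on the affine functions. Its normal derivative is the mean normal derivative of $V$ on $F$. Traces are taken from inside $A$.

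**Lemma 5.2** *Let $A$ have level $t$. Suppose that whenever two blocks of level $s<t$ are joined inside $A$, the two functions $J_FV$ on their common face differ by at most $\eta_s\ell_s^2$ on their union. Put $R_t=\sum_{s<t}\eta_s$. Then for any faces $F,F'$ of $A$,*

$$|J_FV-J_{F'}V|\le CtR_t\ell_t^2\quad\text{on }A.$$

*Proof.* For a block with sides $h_1,\dots,h_d$, let $\mu_i^\pm$ be the means of $V$ on the upper and lower faces in direction $i$. Let $G_{ij}^\pm$ be the $j$-th components of the gradients of $J_FV$ on these faces. Define

$$c_i=\frac{\mu_i^++\mu_i^-}2,\qquad p_i=\frac{\mu_i^+-\mu_i^-}{h_i},\qquad H_{ij}^\pm=\pm\frac{G_{ij}^\pm-p_j}{h_i},\qquad Y_{ij}=c_i-c_j.$$

Adding an affine function to $V$ changes neither $H$ nor $Y$, and both vanish on cells. Each $J_FV$ is within $C(\ell^2\max|H|+\max|Y|)$ of the affine function with gradient $p$ and value $c_1$ at the center. So it suffices to bound $H$ and $Y$.

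Let $B$ be formed from $B'$ and $B''$ at step $s$, in direction $l$. The $h_i$ now denote the sides of the two halves, and av denotes the average over them. Suppose first that the two functions $J_FV$ on the common face coincide. Then

$$p_j(B)=\mathrm{av}\,p_j,\qquad p_j(B'')-p_j(B')=2h_l\Delta_j,\qquad\Delta_j:=\tfrac12\big(H_{lj}^+(B')+H_{lj}^-(B'')\big).$$

The faces in direction $l$ are inherited from the halves. On the other faces, the means and the slopes are averaged, except for the slope in direction $l$. A direct integration gives that slope as

$$G_{il}^\pm(B)=\tfrac14\mathrm{av}\,G_{il}^\pm+\tfrac34\,\frac{\mu_i^\pm(B'')-\mu_i^\pm(B')}{h_l}\qquad(i\ne l).$$

Substitute $\mu_i^\pm=c_l+Y_{il}\pm h_ip_i/2$, and use $c_l(B'')-c_l(B')=h_lp_l(B)$. We obtain

$$\begin{aligned}
H_{lj}^+(B)&=\tfrac12H_{lj}^+(B'')+\tfrac12\Delta_j,\qquad H_{lj}^-(B)=\tfrac12H_{lj}^-(B')+\tfrac12\Delta_j,\\
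H_{ij}^\pm(B)&=\mathrm{av}\,H_{ij}^\pm\qquad(i,j\ne l),\\
H_{il}^\pm(B)&=\tfrac14\mathrm{av}\,H_{il}^\pm+\tfrac34\Delta_i\pm\tfrac34\,\frac{Y_{il}(B'')-Y_{il}(B')}{h_ih_l}\qquad(i\ne l),\\
c_l(B)&=\mathrm{av}\,c_l+\tfrac12h_l^2\Delta_l,\qquad c_i(B)=\mathrm{av}\,c_i\qquad(i\ne l).
\end{aligned}$$

In general the two functions $J_FV$ can be made to coincide by adding an affine function of size $\eta_s\ell_s^2$ on $B''$. This changes $H(B)$ and $Y(B)/\ell_s^2$ by $O(\eta_s)$.

The diagonal entries of $H$ are convex combinations of earlier diagonal entries, up to $O(\eta_s)$. At level $s$ they are therefore at most $CR_s$. The last line then gives $|Y|\le C\ell_s^2R_s$, by summing a geometric series. The off-diagonal entries are convex combinations of earlier ones, up to $O(R_{s+1})$. At level $t$ they are at most $CtR_t$. ∎

*Proof of Theorem 5.1.* For the lower bound, let $\phi(x)=\sum_{r=1}^{1/h-1}(x_1-rh)_+$. On each subdomain $\phi$ is within $w$ of an affine function. An exact rule thus returns $\phi/w$, modulo $\mathcal A$, on some input bounded by 1. The second difference of $\phi$ at $x_1=0,\frac12,1$ is $1/(4h)$. Its Lipschitz constant is at most $1/h$, and the sample is $O(w)$-dense. So $\phi$ is at distance at least $c/h$ from $\mathcal A$ on $X$.

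For the upper bound, the assumptions give $\rho_s\le L^{-5/2}$ for all $s$. Put

$$\gamma_s=\frac w{\ell_s}+\frac{\ell_s\delta_s}w=\frac w{\ell_s}+\sqrt L\rho_s,\qquad\text{so that}\quad\sum_s(s+1)\gamma_s\le C. \tag{5.1}$$

Let $\theta_s$ be as in section 4, and let $V_A=\sum_{B\subsetneq A}1_Ba_B$. We first show that, for a face $F$ of a block $A$ of level $t$, with $S=F^+$,

$$|P_Su_A-J_FV_A|\le C\ell_t\Big(\frac1w+\sum_{s<t}\theta_s\gamma_s\Big) \tag{5.2}$$

within distance $C\ell_t$ of $F$.

The first sum in (3.1) contributes $C\ell_t/w$. For the blocks of level $s$, put

$$\tilde a=J_F\Big(\sum_B1_Ba_B\Big),\qquad f=\sum_B\chi_B^Aa_B-\tilde a=\sum_B\chi_B^A(a_B-\tilde a).$$

Their contribution is $P_Sf$. On $S$ we have $f=O(\theta_s\ell_s)$ and $\partial_zf=O(\theta_s)$. Outside a fraction $O(w/\ell_s)$ of $S$, the weight $\chi_B^A(y)$ is the indicator of the face of $B$. The definition of $J_F$ therefore gives

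$$\langle f,1\rangle_0,\ \langle f,y_j/\ell_t\rangle_0=O(\theta_sw),\qquad\langle f,z/w\rangle_0=O(\theta_sw^2/\ell_s).$$

By (3.2), the empirical inner products differ from these by $O(\theta_s\ell_s\delta_s)$. Lemma 3.1 now gives $P'f=O(\theta_s\ell_s\gamma_s)$ and $\langle\zeta,f\rangle=O(\theta_sw^2\gamma_s)$. With (3.4), this proves (5.2).

By (2.2) and (5.2), the hypothesis of Lemma 5.2 holds for every $V_A$, with

$$\eta_t=\frac C{\ell_t}\Big(\frac1w+\sum_{s<t}\theta_s\gamma_s\Big).$$

The lower face of $A$ in the direction of its last gluing is also a face of its lower half $A'$, and $V_A=V_{A'}$ on $A'$. Descend through successive lower halves to a cell, where $V_A=0$. By Lemma 5.2, this writes $J_FV_A$ as a sum of affine functions, one for each $s\le t$, bounded on $A$ by $CsR_s\ell_s\ell_t$. So $|J_FV_A|\le CtR_t\ell_t^2$ on $A$. Using (2.2) and (5.2) again,

$$\theta_t\le C(t+1)R_{t+1}\ell_t.$$

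Summing the $\eta_r$ over $r\le t$, we get

$$R_{t+1}\le\frac C{hw}+C\sum_{s<t}(s+1)\gamma_sR_{s+1}.$$

The discrete Gronwall inequality and (5.1) give $R_t\le C/(hw)$ for all $t$. Finally, $|u|\le1+\sum_t\theta_t\ell_t\le Ck/(hw)$. ∎

## 6 Ordering the Subdomains

The instability requires each interface to cross the fold made by the previous one. This can be prevented in two ways, without increasing the depth of the recursion.

**Gluing one direction at a time.** Make all the steps in direction 1 first, then all those in direction 2, and so on. The interface problem is unchanged. This is the order obtained by pairing consecutive subdomains when they are numbered lexicographically.

**Gluing through one pair.** Keep the order of section 2, and store a separate copy of the coordinates for each subdomain. To glue $B''$ to $B'$, fit the affine map using only the cell of $B''$ nearest the origin and its neighbor in $B'$. Apply the map to all copies in $B''$, and average the copies only at the end. This is alignment along chains of pairwise overlaps, as in [9].

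**Theorem 6.1** *Let the grid be straight or bent, and assume (2.1). With probability $1-O(w)$, the first method has growth factor at most $(C/(hw))^d$ and the second at most $C/(hw)$.*

*Proof.* By (3.5), $|P_Sf|\le Cw^{-1}\max|f|$ on $\Omega$ for every interface used by either method.

For the first method, suppose the errors are at most $E$ when the steps in a given direction begin. The blocks present at that time form chains of length $1/h$, with disjoint interfaces. After these steps, the total corrections of two consecutive blocks $B',B''$ differ by $P_S(u_{B'}-u_{B''})$, which is at most $CE/w$. The first block of each chain is not corrected. The errors are thus at most $CE/(hw)$, and there are $d$ directions.

For the second method, the chosen pairs form a spanning tree on the cells. The parent of a cell is obtained by decreasing one coordinate, so the tree has depth at most $d/h$. The total corrections of a cell and its parent differ by at most $C/w$. ∎

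When $w/h$ is fixed, these bounds are $O(K^2)$ and $O(K^{2/d})$. The second is optimal on straight grids, by Theorem 5.1. Thus on a bent grid, fitting on the whole interface has growth factor $K^{\Theta(\log K)}$, while fitting on a single pair of subdomains has polynomial growth.

All these results are asymptotic and concern the grid model of section 2. We report no numerical experiments, and we make no claim about the small values of $K$ tested in [6].
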